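\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textsc{Bootstrap $\ell_p$-Tests for Mean Vectors: Exact Size and Oracle Power up to the Optimal Dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tests of a high-dimensional mean based on the $\ell_p$-norm of the sample mean, for fixed $1\le p<\infty$ and arbitrary dependence between coordinates. With $m\in(2,\infty]$ bounded moments, the Rademacher bootstrap has asymptotically exact size whenever an effective dimension, which never exceeds the rank of the covariance matrix, is $o(n^{2-4/m})$. It also reproduces the power function of the Gaussian test with known covariance. Neither symmetry nor a consistent covariance estimate is needed. The Gaussian bootstrap has the same properties under the same condition with $m\le4$. For isotropic data with bounded coordinates, the range $d=o(n^{1/3})$ of Giessing and Fan (2023) thus becomes $d=o(n)$ for their test and $d=o(n^2)$ for the Rademacher bootstrap. Both ranges are optimal: Gaussian critical values can fail when $d/n\to\infty$, and beyond the order $n^{2-4/m}$ no test combines correct level with oracle power.
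\end{abstract}

\section{Introduction}

\subsection{Testing a high-dimensional mean with $\ell_p$-statistics}
Consider i.i.d.\ vectors $X,X_1,\dots,X_n\in\R^d$ with mean $\mu$ and covariance matrix $\Sigma$. The dimension and the law of $X-\mu$ may change with $n$. We test $H_0:\mu=0$ with the statistic
\[
T_n=\Big\|n^{-1/2}\sum_{i=1}^nX_i\Big\|_p .
\]
Linear restrictions $R\mu=r$ are covered by passing to $RX_i-r$.

\citet{GF23} calibrate $T_n$ by sampling from $N(0,\widehat\Sigma)$, where $\widehat\Sigma$ estimates $\Sigma$. Let $Z\sim N(0,\Sigma)$ and $1/p+1/p'=1$. Their main result (Theorem 4) asserts asymptotically exact size under the conditions
\begin{align}
&(\E\|X-\mu\|_p^3)^{1/3}\vee(\E\|Z\|_p^3)^{1/3}=o\big(n^{1/6}\Var(\|Z\|_p)^{1/2}\big),\tag{GF1}\label{GF1}\\
&(\E\|X-\mu\|_p^s)^{1/s}\big/(\E\|X-\mu\|_p^3)^{1/3}=o(n^{1/3-1/s})\quad\text{for some }s>3,\tag{GF2}\label{GF2}\\
&\|\widehat\Sigma-\Sigma\|_{p'\to p}=o_P\big(\Var(\|Z\|_p)\big).\tag{GF3}\label{GF3}
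\end{align}
No mixing is assumed. However, for $\Sigma=I_d$ and finite $p$, condition \eqref{GF1} already forces $d=o(n^{1/3})$.

Much more is known for two exponents. For $p=\infty$, \citet{CCKK26} give sharp Gaussian approximations for arbitrary correlation matrices. For $p=2$, the statistic $T_n^2$ is a quadratic form, and there is a developed theory of Gaussian approximation \citep{FK24,Zh26} and of randomization tests \citep{WX19,WX22}. Work on other exponents includes independent coordinates \citep{KP23}, whitened statistics \citep{KP24}, symmetric observations \citep{ABR10,Zi26}, and moment conditions on all linear forms \citep{GF20}. We ask three questions about general finite $p$.
\begin{itemize}
\item \emph{How large can the dimension be if only moments of the coordinates and of the norm are controlled?} (Section~\ref{sec:size})
\item \emph{Does not knowing $\Sigma$ cost any power in that range?} (Section~\ref{sec:power})
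\item \emph{Could another critical value, or another test, extend the range?} (Section~\ref{sec:limits})
\end{itemize}

\subsection{Two bootstrap tests}
Let $e_1,\dots,e_n$ be i.i.d.\ multipliers independent of the data. The \emph{Gaussian bootstrap} and the \emph{Rademacher bootstrap} use, respectively,
\begin{align*}
T_n^*&=\Big\|n^{-1/2}\sum_{i=1}^ne_i(X_i-\bar X)\Big\|_p,&& e_i\sim N(0,1),\\
T_n^*&=\Big\|n^{-1/2}\sum_{i=1}^ne_iX_i\Big\|_p,&& \PP(e_i=\pm1)=1/2 .
\end{align*}
In either case the bootstrap $p$-value and the test are
\[
\hat\pi_n=\PP(T_n^*>T_n\mid X_1,\dots,X_n),\qquad \varphi_\alpha=\one\{\hat\pi_n\le\alpha\}.
\]
The first test is exactly that of \citet{GF23} with $\widehat\Sigma$ the sample covariance matrix. The second is the classical sign-flip test; see \citet{Ro90} for randomization tests without invariance in fixed dimension.

\subsection{Contributions and outline}
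Our \emph{statistical results} are exact asymptotic size (Theorem~\ref{thm:size}) and oracle power (Theorem~\ref{thm:power}) under a single Lyapunov-type condition. For $p=2$ and $3\le p<\infty$, condition \eqref{GF1} alone is enough for both conclusions. For the remaining finite exponents, \eqref{GF1}--\eqref{GF3} do not in fact guarantee correct size (Proposition~\ref{prop:GF}). Theorem~\ref{thm:lower} and Proposition~\ref{prop:gauss} show that our dimension ranges are optimal.

The main \emph{probabilistic result} is an invariance principle for differences between the statistic and its bootstrap copies. When $d\gg n$, the laws of $T_n$ and $\|Z\|_p$ can be far apart. We show that the discrepancy is a random term that does not change under sign flips, so it cancels from the differences. For $p=2$ this term is the diagonal of the quadratic form, which the statistics in \citet{WX19,WX22} omit. For other $p$ we isolate it by a Taylor expansion at low frequencies and a product formula at high frequencies.

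Appendix~\ref{app:tools} states the technical results, and Appendices~\ref{app:main} and~\ref{app:tech} contain the proofs. No result of \citet{GF23} is used.

\subsection{Notation}
The exponent $p\in[1,\infty)$ is fixed. We assume $\sigma_j^2:=\Sigma_{jj}>0$; under $H_0$, coordinates with zero variance vanish and can be deleted. Let $\rho$ be the correlation matrix, which may be singular, and put
\[
\xi_j=\frac{(X-\mu)_j}{\sigma_j},\qquad \theta_j=\frac{\sqrt n\mu_j}{\sigma_j},\qquad w_j=\frac{\sigma_j^p}{\sum_k\sigma_k^p}.
\]
For vectors, $\ip xy=\sum_jw_jx_jy_j$, $\|x\|_{s,w}=(\sum_jw_j|x_j|^s)^{1/s}$, $\|x\|_{\infty,w}=\max_j|x_j|$ and $\|x\|_w=\|x\|_{2,w}$. Products and powers of vectors are coordinatewise. For matrices, $A[x]=\sum_{j,k}w_jw_kA_{jk}x_jx_k$ and $\|A\|_w^2=\sum_{j,k}w_jw_kA_{jk}^2$. Then $A[x]\le\|A\|_w\|x\|_w^2$, and $\|\cdot\|_w$ is monotone on positive semi-definite matrices.

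The letter $N$ denotes a standard normal variable. We set $\gamma(u)=\E u(N)$, $\gamma_p=\E|N|^p$ and $\psi(s)=\E|N+s|^p-\gamma_p$. The relation $\lesssim$ hides a constant that depends only on $p$, the moment order $m$, and any parameters indicated. The function $\psi$ is smooth, even and convex with $\psi''(0)=p\gamma_p$. Hence
\begin{equation}\label{eq:psi}
\psi(s)\asymp s^2\quad(|s|\le1),\qquad\psi(s)\asymp|s|^p\quad(|s|\ge1).
\end{equation}

\section{Properties of the two tests}

\subsection{The moment assumption and sufficient conditions}
For $m\in(2,\infty]$, define an effective dimension and a standardized moment by
\[
r_p=\|\rho\|_w^{-2}=\frac{(\sum_j\sigma_j^p)^2}{\sum_{j,k}\sigma_j^p\sigma_k^p\rho_{jk}^2},\qquad K_m=\big\|\,\|\xi\|_{p\vee m,w}\big\|_{L_m}\ge1 .
\]
The matrix $(\sqrt{w_jw_k}\rho_{jk})$ has trace one, so $1\le r_p\le\mathrm{rank}(\Sigma)$.

\begin{assumption}[Lyapunov condition of order $m$]\label{ass}
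$K_m^4\,r_p=o(n^{2-4/m})$.
\end{assumption}

For $d=1$ and finite $m$, this is Lyapunov's condition. Both $K_m$ and $r_p$ may diverge, and $d$ itself is unrestricted.

\begin{lemma}[Sufficient conditions]\label{lem:suff}\leavevmode
\begin{itemize}
\item[(i)] If $\max_j\|\xi_j\|_{L_{p\vee m}}=O(1)$ and $\mathrm{rank}(\Sigma)=o(n^{2-4/m})$, then Assumption~\ref{ass} holds.
\item[(ii)] If $p\ge3$, then \eqref{GF1} implies Assumption~\ref{ass} with $m=3$.
\item[(iii)] If $p=2$, there is a linear isometric embedding of the data that leaves $r_2$ and both tests unchanged, and after which $K_m\lesssim(\E\|X-\mu\|_2^m)^{1/m}/\sqrt{\tr\Sigma}$ for finite $m$. After this embedding, (ii) also holds for $p=2$.
\end{itemize}
\end{lemma}

\subsection{Asymptotic size}\label{sec:size}

\begin{theorem}[Exact asymptotic size]\label{thm:size}
Let $1\le p<\infty$. For the Rademacher bootstrap, suppose that Assumption~\ref{ass} holds for some $m\in(2,\infty]$. For the Gaussian bootstrap, suppose that it holds for some $m\in(2,4]$. Then, under $H_0$,
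\[
\lim_{n\to\infty}\ \sup_{\alpha\in(0,1)}\big|\E\varphi_\alpha-\alpha\big|=0 .
\]
\end{theorem}

The table shows the admissible dimensions when $K_m=O(1)$. The first row is for $\Sigma=I_d$. The other two hold for every $\Sigma$.
\begin{center}
\begin{tabular}{lcccc}
\hline
&$m=3$&$m=4$&$m=8$&$m=\infty$\\ \hline
Condition \eqref{GF1}&$o(n^{1/3})$&$o(n^{1/3})$&$o(n^{1/3})$&$o(n^{1/3})$\\
Theorem~\ref{thm:size}, Gaussian&$o(n^{2/3})$&$o(n)$&$o(n)$&$o(n)$\\
Theorem~\ref{thm:size}, Rademacher&$o(n^{2/3})$&$o(n)$&$o(n^{3/2})$&$o(n^2)$\\ \hline
\end{tabular}
\end{center}

\begin{remark}[Comparison with results for the Euclidean norm]
For $p=2$, the range $d=o(n)$ under fourth moments appears in \citet{FK24}. \citet{WX22} obtain correct level and oracle local power for a two-sample randomization test in every dimension. They assume $\E(Y^\top AY)^2\lesssim(\E Y^\top AY)^2$ for the centered observations $Y$ and all positive semi-definite $A$. This restricts the joint law of the coordinates and is not comparable with Assumption~\ref{ass}. For isotropic data with $m\ge3$ bounded coordinate moments, \citet{Zh26} shows that Gaussian approximation over \emph{all} ellipsoids has the sharp range $d=o(n^{1-2/m})$. The Rademacher test tolerates the square of this dimension, for every finite $p$.
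\end{remark}

\begin{remark}[Comparison with earlier bounds for general $p$]
For isotropic sub-Gaussian data, Corollary 2(i) of \citet{GF20} states consistency of the Gaussian bootstrap for $d$ up to $n^{p/4}$, apart from logarithms. For $p\le4$, Theorem~\ref{thm:size} gives correct size on a larger range. For $p>4$, the stated range cannot be correct, by Proposition~\ref{prop:gauss}.
\end{remark}

\subsection{Asymptotic power}\label{sec:power}
Our benchmark is the $\ell_p$-test for Gaussian data with known covariance. With $\widetilde Z$ an independent copy of $Z$, its $p$-value and power function are
\[
\pi_n^\circ=\PP\big(\|\widetilde Z\|_p>\|Z+\sqrt n\mu\|_p\mid Z\big),\qquad\beta_n(\alpha,\mu)=\PP(\pi_n^\circ\le\alpha),\quad\alpha\in\R .
\]

\begin{theorem}[Oracle power]\label{thm:power}
Under the conditions of Theorem~\ref{thm:size}, for every $\varepsilon>0$ and all large $n$,
\[
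\beta_n(\alpha-\varepsilon,\mu)-\varepsilon\le\E_\mu\varphi_\alpha\le\beta_n(\alpha+\varepsilon,\mu)+\varepsilon\qquad\text{for all }\mu\in\R^d,\ \alpha\in(0,1).
\]
Moreover, $\E_\mu\varphi_\alpha\to1$ for each $\alpha\in(0,1)$ along any sequence of means with $\sqrt{r_p}\sum_jw_j\psi(\theta_j)\to\infty$.
\end{theorem}

\begin{remark}[On the consistency criterion]
For $\Sigma=I_d$, the last condition is the criterion that \citet{KP23} derive for independent coordinates. The sufficient condition $\sqrt n\|\mu\|_p\gg\E\|Z\|_p$ of \citet{GF23} amounts to the same condition without the factor $\sqrt{r_p}$.
\end{remark}

\section{Limits of bootstrap calibration}\label{sec:limits}

\subsection{The order $n^{2-4/m}$ is optimal among all tests}
The next result shows that $o(\cdot)$ in Assumption~\ref{ass} cannot be replaced by $O(\cdot)$, whichever test is used. The proof is a contamination argument in the manner of \citet{BS56}.

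\begin{theorem}[Impossibility]\label{thm:lower}
Let $m\in(2,\infty]$ and $\alpha,\varepsilon\in(0,1)$. There is $M=M(p,\alpha,\varepsilon)$ such that, whenever $d\ge Mn^{2-4/m}$, there are two laws $P_0,P_1$ on $\R^d$ with $K_m\le3$ and the following properties. The law $P_0$ has mean zero. The law $P_1$ has covariance $I_d$ and a mean $\mu$ with $\beta_n(\alpha,\mu)\ge1-\varepsilon$. Every test $\varphi$ based on $n$ observations satisfies $\E_{P_1}\varphi\le\E_{P_0}\varphi+\varepsilon$.
\end{theorem}

\subsection{Where Gaussian critical values fail}
The restriction $m\le4$ for the Gaussian bootstrap is necessary, and knowing $\Sigma$ does not help.

\begin{proposition}\label{prop:gauss}
Let $X=RY$, where $Y\sim N(0,I_d)$ is independent of $R>0$ and $R^2$ is uniform on $\{1/2,3/2\}$. Thus $\Sigma=I_d$, $X$ is sub-Gaussian, and $K_m=O(1)$ for all finite $m$. Suppose $d/n\to\infty$ and $0<\alpha<1/2$. Then the size of the Gaussian bootstrap test tends to $0$. The size of the test that uses the $(1-\alpha)$-quantile of $\|Z\|_p$ tends to $1/2$.
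\end{proposition}

The exponents left out of Lemma~\ref{lem:suff}(ii)--(iii) are genuine exceptions to Theorem 4 of \citet{GF23}.

\begin{proposition}\label{prop:GF}
Let $p\in[1,3)\setminus\{2\}$. There is a sequence of centered laws for which \eqref{GF1}--\eqref{GF3} hold with the sample covariance matrix, but the Gaussian bootstrap test does not satisfy the conclusion of Theorem~\ref{thm:size}.
\end{proposition}

\begin{remark}[On other covariance estimates]
We use the sample covariance matrix because \eqref{GF3} is too weak for a general estimate, even when $p=2$. Take $X\sim N(0,I_d)$ with $d=\lfloor n^{1/4}\rfloor$, and multiply the sample covariance matrix by $1+d^{-1/4}$. Then \eqref{GF1}--\eqref{GF3} hold. But $T_n^2=d+O_P(\sqrt d)$ and $(T_n^*)^2=d+d^{3/4}+O_P(\sqrt d)$, so the size tends to zero.
\end{remark}

\section{Discussion}
The three questions have a common answer. With $m$ bounded moments, the Rademacher bootstrap attains exact size and oracle power below effective dimension $n^{2-4/m}$, and above this order no test does so uniformly. The Gaussian bootstrap reaches this limit if and only if $m\le4$. Two problems remain open.
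\begin{itemize}
\item \emph{Growing exponents.} Our constants depend on $p$, so the results do not cover $p\asymp\log d$ or $p=\infty$.
\item \emph{Rates.} The invariance principle below is quantitative, but the anti-concentration lemma is proved by compactness. We therefore give no rate for the size error.
\end{itemize}

\appendix
\numberwithin{theorem}{section}

\section{An invariance principle for bootstrap differences}\label{app:tools}
Throughout the appendices, put
\[
v=\|\rho\|_w=r_p^{-1/2},\qquad\tau=K_m^2n^{2/m-1},\qquad\delta=\tau/v .
\]
Assumption~\ref{ass} says that $\delta\to0$. We may suppose $n\ge8$ and $\delta\le1/2$, so that $1/n\le\tau\le v\le1$. Gaussian multipliers are admitted only if $m\le4$. Let $q=m$ if $m<\infty$, and $q=4$ if $m=\infty$. For $u:\R\to\R$, let $F_u(z)=\sum_jw_ju(z_j)$, and let $F(z)=\sum_jw_j|z_j|^p$.

\subsection{Truncation}
Set $y=\xi/\sqrt n$, $\bar y_j=y_j\one\{|y_j|\le1\}$ and $x=\bar y-\E\bar y$. Define $y_i,\bar y_i,x_i$ from $X_i$ in the same way. Let $\tau_j=1\wedge(n\E|y_j|^m)^{2/m}$ if $m<\infty$, and $\tau_j=\tau$ if $m=\infty$.

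An \emph{increment} is a random vector distributed as $x$, as $ex$ with an independent multiplier $e$, or as $g\sim N(0,\rho/n)$. Take independent multiplier sequences $(e_i^b)_{i\le n}$, $b\ge1$, with bootstrap statistics $T_{n,b}^*$. Put
\[
S^0=\sum_ix_i,\qquad S^b=\sum_ie_i^bx_i,
\]
and let $G,G^0,G^1,\dots$ be i.i.d.\ $N(0,\rho)$.

\begin{lemma}[Moments of increments]\label{lem:mom}
We have $1/n\le\tau_j\le1$, $\sum_jw_j\tau_j\le\tau$, $n\E(y_j-x_j)^2\le\tau_j$ and $n|\E\bar y_j|\le\tau_j$. For every increment $\eta$, with $\rho^\eta=n\E\eta\eta^\top$:
\begin{itemize}
\item[(a)] $1-2\tau_j\le\rho^\eta_{jj}\le1$, $|\rho^\eta_{jk}-\rho_{jk}|\le\sqrt{\tau_j}+\sqrt{\tau_k}$, and $\|\rho^\eta\|_w\le4v$;
\item[(b)] $n\E|\eta_j|^k\lesssim_k\sqrt{\tau_j}$ for $k\ge3$, and $n\E|\eta_j|^k\lesssim_k\tau_j$ for $k\ge4$;
\item[(c)] $n\E\|\eta\|_{k,w}^k\lesssim_k\tau^{m/2}$ for $m\le k<\infty$;
\item[(d)] $n\E\|\eta\|_w^2\one\{\|\eta\|_w^2>v\}\lesssim\tau$, and if $m\le4$ then $n\E\|\eta\|_w^4\one\{\|\eta\|_w^2\le v\}\lesssim\tau v$.
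\end{itemize}
\end{lemma}

By Rosenthal's inequality, any sum $V$ of at most $n$ independent increments therefore has $\E|V_j|^k\lesssim_k1$ for all $k$. We use this without further comment.

\begin{lemma}[Reduction to truncated data and bounded shifts]\label{lem:trunc}
Let $\nu(\theta)=\sum_jw_j\psi(\theta_j)$, abbreviated to $\nu$.
\begin{itemize}
\item[(i)] If $\delta\to0$, then along any sequence of means,
\[
\frac{T_n^p}{\sum_j\sigma_j^p}=F(S^0+\theta)+o_P(v+\nu),\qquad\frac{(T_{n,b}^*)^p}{\sum_j\sigma_j^p}=F(S^b)+o_P(v+\nu).
\]
\item[(ii)] For $L\ge1$ let $\theta^L_j=\theta_j\one\{|\theta_j|\le L\}$. Then $\|\theta^L\|_w^2\lesssim L\nu$, and for $V\in\{S^0,G^0\}$,
\[
\E\big|F(V+\theta)-F(V+\theta^L)-\nu(\theta)+\nu(\theta^L)\big|\lesssim\nu/L .
\]
\end{itemize}
\end{lemma}

\subsection{Smooth functions}
The first lemma takes the place of a moment assumption on linear forms.

\begin{lemma}[Coordinatewise functions of a sum]\label{lem:key}
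Let $V$ be a sum of $n-1$ or $n$ independent increments, possibly of different types. Let $u_1,\dots,u_d\in C^3(\R)$ satisfy $|u_j^{(k)}(s)|\le C_0(1+|s|)^p$ for $0\le k\le3$, and $\sum_jw_j\gamma(u_j)^2\le C_0v$. Put $U=(u_j(V_j))_{j\le d}$, and let the random vector $a$ be independent of $V$. Then
\begin{itemize}
\item[(i)] $\E\ip aU^2\lesssim_{C_0}v\|\E aa^\top\|_w\le v\,\E\|a\|_w^2$;
\item[(ii)] $n\E|\ip aU/v|^q\lesssim_{C_0}\delta$ if $a$ is an increment.
\end{itemize}
\end{lemma}

\begin{theorem}[Invariance of differences]\label{thm:inv}
Let $u\in C^6(\R)$ be even, with $|u^{(k)}(s)|\le C_0(1+|s|)^p$ for $0\le k\le6$. Let $\max_j|\theta_j|\le C_0$ and $\|\theta\|_w^2\le C_0v$. Define
\[
\Psi(z^0,\dots,z^B)=v^{-1}\big(F_u(z^b)-F_u(z^0+\theta)\big)_{b=1}^B .
\]
If $h\in C^3(\R^B)$ and its partial derivatives up to order three are bounded by $C_0$, then
\[
\big|\E h(\Psi(S^0,\dots,S^B))-\E h(\Psi(G^0,\dots,G^B))\big|\lesssim_{B,C_0}\delta^{1/q}.
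\]
\end{theorem}

\subsection{The singularity at zero}
Smoothing $|s|^p$ at a fixed bandwidth changes $F$ by much more than $v$ when $v$ is small. The next two lemmas show that this change cancels from the differences.

\begin{lemma}[A single frequency]\label{lem:freq}
There is a constant $c_*>0$ with the following property. Let $t\ge1$, and let $c_j\in[-1,1]$ vanish unless $t^2\tau_j\le c_*$. For i.i.d.\ increments $\eta_1,\dots,\eta_n$, put $V=\sum_i\eta_i$ and $\Pi_j=\prod_i\cos(t\eta_{ij})$. Then
\begin{itemize}
\item[(i)] $\E\big|\sum_jw_jc_j\{\cos t(V_j+\theta_j)-\Pi_j\}\big|\lesssim v+\|\theta\|_w^2$ for every $\theta\in\R^d$;
\item[(ii)] $\E\big|\sum_jw_jc_j\{\Pi_j-e^{-t^2/2}\}\big|\lesssim v$ if $m\le4$.
\end{itemize}
\end{lemma}

\begin{lemma}[Smoothing]\label{lem:smooth}
For each $\Lambda\ge2$ there is a decomposition $|s|^p=u_\Lambda(s)+f_\Lambda(s)$ in which $u_\Lambda$ is even and smooth, $|u_\Lambda^{(k)}(s)|\lesssim_{\Lambda,k}(1+|s|)^p$, and
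\[
\E\big|F_{f_\Lambda}(S^0+\theta)-F_{f_\Lambda}(S^b)\big|\lesssim\tau+\frac{v+\|\theta\|_w^2}{\Lambda}\qquad(\theta\in\R^d,\ b\ge0).
\]
The same bound holds with $G^0,G^b$ in place of $S^0,S^b$.
\end{lemma}

\subsection{Variance and anti-concentration of the Gaussian statistic}

\begin{lemma}\label{lem:anti}
We have $\Var F(G)\lesssim v^2$ and
\[
\lim_{\varepsilon\downarrow0}\ \sup\ \PP(|F(G)-z|\le\varepsilon v)=0,
\]
where the supremum is over all dimensions, weights, correlation matrices and $z\in\R$.
\end{lemma}

\section{Proofs of the results in the main text}\label{app:main}

\subsection{Proofs for Section 2}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:suff}}]
Jensen's inequality gives $K_m\le\max_j\|\xi_j\|_{L_{p\vee m}}$, which proves (i).

For (ii), put $s=(\sum_j\sigma_j^p)^{1/p}$. Since $|a^{1/p}-\gamma_p^{1/p}|\le\gamma_p^{1/p-1}|a-\gamma_p|$ for $a\ge0$, Lemma~\ref{lem:anti} gives $\Var(\|Z\|_p)\lesssim s^2v^2$. For $p\ge3$ we have $sK_3=(\E\|X-\mu\|_p^3)^{1/3}$. So \eqref{GF1} implies $K_3^2/v\le K_3^2/v^2=o(n^{1/3})$, as required.

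For (iii), let the orthogonal matrix $O$ diagonalize $\Sigma$, and map $z$ to $(2^{-d/2}\epsilon^\top O^\top z)_{\epsilon\in\{\pm1\}^d}$. This map is an isometry, so it preserves both tests and $r_2=(\tr\Sigma)^2/\tr(\Sigma^2)$. Every new coordinate has variance $2^{-d}\tr\Sigma$, and Khintchine's inequality gives the bound on $K_m$. Now argue as in (ii).
\end{proof}

\begin{proof}[\textbf{Proof of Theorems~\ref{thm:size} and~\ref{thm:power}}]
We show that along every sequence of means,
\begin{equation}\label{eq:moments}
\E\hat\pi_n^B-\E(\pi_n^\circ)^B\to0\qquad\text{for each }B\ge1 .
\end{equation}
Laws on $[0,1]$ form a compact set and are determined by their moments. Thus \eqref{eq:moments} implies that the L\'evy distance between the laws of $\hat\pi_n$ and $\pi_n^\circ$ tends to zero uniformly in $\mu$. This is the first claim of Theorem~\ref{thm:power}. Under $H_0$, the variable $\pi_n^\circ$ is uniform, because $\|Z\|_p$ has no atoms, and Theorem~\ref{thm:size} follows.

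As in \citet{Ho52}, we work with independent repetitions of the randomization. Set
\[
W_b=\frac{(T_{n,b}^*)^p-T_n^p}{v\sum_j\sigma_j^p},\qquad W_b^\circ=\frac{F(G^b)-F(G^0+\theta)}v,\qquad1\le b\le B.
\]
Then $\E\hat\pi_n^B=\PP(\min_bW_b>0)$ and $\E(\pi_n^\circ)^B=\PP(\min_bW^\circ_b>0)$. After passing to subsequences, there are two cases.

\emph{Case 1: $\nu/v$ is bounded.} Fix $L\ge1$, $\Lambda\ge2$ and a bounded $h$ with three bounded continuous derivatives. Write $u=u_\Lambda$. By Lemmas~\ref{lem:trunc} and~\ref{lem:smooth}, replacing each $W_b$ by
\[
v^{-1}\big\{F_u(S^b)-F_u(S^0+\theta^L)-\nu(\theta)+\nu(\theta^L)\big\}
\]
changes $\E h(W)$ by $o(1)+O(1/L+L/\Lambda)$. The same holds for $W^\circ$, with $G$ in place of $S$. Theorem~\ref{thm:inv}, applied to a translate of $h$, shows that the two resulting expectations differ by $o(1)$. Letting $n$, then $\Lambda$, then $L$ tend to infinity gives
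\begin{equation}\label{eq:weak}
\E h(W)-\E h(W^\circ)\to0 .
\end{equation}
Conditioning on $G^0$ and using Lemma~\ref{lem:anti}, we see that $\sup_n\PP(|W_b^\circ|\le\varepsilon)\to0$ as $\varepsilon\downarrow0$. Approximating the indicator of the positive orthant from above and below now gives \eqref{eq:moments}.

\emph{Case 2: $\nu/v\to\infty$.} Let $V\in\{S^0,G^0\}$ and $u=u_\Lambda$. Apply Lemma~\ref{lem:key}(i) with $a=\theta^L$, taking for $u_j$ the function $\{u(\cdot+\theta^L_j)-u\}/\theta^L_j$ minus its Gaussian mean, and $u_j=0$ if $\theta_j^L=0$. It shows that $F_u(V+\theta^L)-F_u(V)$ is within $O_{L,\Lambda}(\sqrt{v\nu})=o(\nu)$, in $L_2$, of $\E[F_u(G+\theta^L)-F_u(G)]$. Use Lemma~\ref{lem:smooth} with $b=0$, for both $V$ and $G$, and then Lemma~\ref{lem:trunc}(ii). This gives
\[
\limsup_n\ \nu^{-1}\E|F(V+\theta)-F(V)-\nu|\lesssim1/L+L/\Lambda .
\]
Hence $F(V+\theta)-F(V)=\nu+o_P(\nu)$.

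The variance bound in Lemma~\ref{lem:anti} gives $F(G^1)-F(G^0)=O_P(v)$. By \eqref{eq:weak} and Lemma~\ref{lem:trunc}(i) at $\mu=0$, also $F(S^1)-F(S^0)=O_P(v)$. Therefore $vW_1/\nu$ and $vW_1^\circ/\nu$ both tend to $-1$ in probability. So $\E\hat\pi_n\to0$ and $\E\pi_n^\circ\to0$. This proves \eqref{eq:moments} and the last claim of Theorem~\ref{thm:power}.
\end{proof}

\subsection{Proofs for Section 3}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Let $Y$ be uniform on $\{\pm1\}^d$, and let $I$ be an independent Bernoulli variable with mean $\varepsilon/n$. Put $a=\varepsilon n^{1/m-1}$. Let $P_1$ be the law of $Y+a\one$, and let $P_0$ be the law of $Y+(a-n^{1/m}I)\one$. Then $P_0$ is centered. Under both laws $\max_j|\xi_j|\le2+n^{1/m}I$, so $K_m\le3$. Samples of size $n$ from the two laws can be coupled to agree with probability at least $1-\varepsilon$, which gives the inequality for tests.

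Under $P_1$, each $\theta_j$ equals $s=\varepsilon n^{1/m-1/2}\le1$. Both $\|Z\|_p^p$ and $\|Z+\sqrt n\mu\|_p^p$ have variance $O(d)$. By \eqref{eq:psi}, their means differ by $d\psi(s)\gtrsim\varepsilon^2\sqrt{Md}$. Chebyshev's inequality gives $\beta_n(\alpha,\mu)\ge1-\varepsilon$ for large $M$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:gauss}}]
With $c=(d\gamma_p)^{1/p}$, we have $\|Z\|_p/c=1+O_P(d^{-1/2})=1+o_P(n^{-1/2})$. Given the $R_i$ and $e_i$, the vectors defining $T_n$ and $T_n^*$ are isotropic Gaussian. Since $\sum_i(e_i-\bar e)^2R_i^2=\sum_ie_i^2R_i^2+O_P(1)$, it follows that
\[
\frac{T_n^2}{c^2}=\frac1n\sum_iR_i^2+o_P(n^{-1/2}),\qquad\frac{(T_n^*)^2-T_n^2}{c^2}=\frac1n\sum_i(e_i^2-1)R_i^2+o_P(n^{-1/2}).
\]
By the central limit theorem, conditionally on the data, $\hat\pi_n\to1/2$ in probability. This is the first claim. The quantile of $\|Z\|_p$ equals $c(1+o(n^{-1/2}))$, so the second claim follows from the central limit theorem for $\sum_i(R_i^2-1)$.
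\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:GF}}]
Fix a small $\lambda\in(0,1)$. Let $\zeta_1,\zeta_2,\dots$ be i.i.d., equal to $\pm1$ with probability $\lambda/(2n)$ each and to $0$ otherwise. Put $X=(N,Y)$, where $Y=\sqrt nD^{-1/p}(\zeta_1,\dots,\zeta_D)$ is independent of $N$. For $c\in\R^n$ let $\|c\|_*=\|\sum_{i\le n}c_i\zeta_i\|_{L_p}$. A fourth moment computation gives $\|c\|_*\le(4/n)^{1/4}\|c\|_2$.

By the uniform law of large numbers on the unit sphere of $\R^n$, we can choose $D=D_n\ge n$ so large that, with probability at least $1-1/n$,
\begin{equation}\label{eq:ulln}
\Big|\,\big\|n^{-1/2}\textstyle\sum_ic_iY_i\big\|_p-\|c\|_*\Big|\le\|c\|_2/n\qquad\text{for all }c\in\R^n .
\end{equation}
We can also arrange that the $L_3$- and $L_4$-norms of $\|Y\|_p$ are within a factor two of $\lambda^{1/p}n^{1/2-1/p}$, which is $o(n^{1/6})$. The variable $\|Z\|_p$ converges with all moments to $(|N|^p+\gamma_p\lambda^{p/2})^{1/p}$, so its variance has a positive limit. Thus \eqref{GF1} and \eqref{GF2} hold.

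The $Y$-block of $\Sigma$ has $(p'\to p)$-norm $\lambda D^{-(1\wedge2/p)}\to0$. Define the matrix $M$ by $Mc=n^{-1/2}\sum_i(c_i-\bar c)Y_i$. By \eqref{eq:ulln}, $\|M\|_{2\to p}=o_P(1)$. The $Y$-block of the sample covariance matrix is $MM^\top$. Its off-diagonal block is $Ma$ with $\|a\|_2=O_P(1)$, and its first entry tends to one. This proves \eqref{GF3}.

Let $J$ be Poisson with mean $\lambda$, and let $\epsilon_1,\epsilon_2,\dots$ be independent signs. Then
\begin{align*}
\|\one\|_*^p&\to a_1:=\E|\epsilon_1+\dots+\epsilon_J|^p=\lambda+O(\lambda^2),\\
\E\|e\|_*^p&\to a_2:=\gamma_p\E J^{p/2}=\gamma_p\lambda+O(\lambda^2).
\end{align*}
The Lipschitz constant of $\|\cdot\|_*$ tends to zero, so Gaussian concentration gives $\|e-\bar e\one\|_*^p\to a_2$ in probability. By \eqref{eq:ulln}, $(T_n^*)^p-T_n^p$ converges in law to $|\widetilde N|^p-|N|^p+a_2-a_1$, with $\widetilde N$ an independent copy of $N$. Since $\gamma_p\ne1$, we have $a_1\ne a_2$ for small $\lambda$. Hence $\lim\E\hat\pi_n\ne1/2$, and $\hat\pi_n$ is not asymptotically uniform.
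\end{proof}

\section{Proofs of the technical results}\label{app:tech}

\subsection{Proofs for Appendix A.1}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:mom}}]
Let $m<\infty$ and $\lambda_j=n\E|y_j|^m$. Then $\lambda_j\ge n^{1-m/2}$ and $\sum_jw_j\lambda_j\le\tau^{m/2}$. With Jensen's inequality, this gives the claims about $\tau_j$. Both $n\E(y_j-x_j)^2$ and $n|\E\bar y_j|$ are at most
\[
n\E y_j^2\one\{|y_j|>1\}\le1\wedge\lambda_j\le\tau_j .
\]
The first two bounds in (a) follow, the second by Cauchy--Schwarz. The third follows from $\rho^x\preceq2\rho+2n\E(y-x)(y-x)^\top$.

For $m\le4$ we have $n\E\bar y_j^4\le1\wedge\lambda_j\le\tau_j$. For $m>4$, H\"older's inequality gives $n\E\bar y_j^4\le(1\wedge\lambda_j)^{2/(m-2)}\le\tau_j$. Since $|\bar y_j|\le1$ and $\E|x_j|^k\le2^k\E|\bar y_j|^k$, parts (b) and (c) follow for $x$ and $ex$; third moments are handled by Cauchy--Schwarz. For $g$, they follow from $n\E|g_j|^k\lesssim_kn^{1-k/2}$. Part (d) follows from (c) with $k=m$, because $\|\eta\|_w\le\|\eta\|_{m,w}$ and $\tau\le v$.

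If $m=\infty$, then $|y_j|\le\sqrt\tau\le1$ and $x=y$. Every increment satisfies
\begin{equation}\label{eq:infty}
\rho^\eta=\rho,\qquad n\E|\eta_j|^k\lesssim_k\tau^{k/2-1}\quad(k\ge2).
\end{equation}
Only (d) for $\eta=g$ needs an argument. The variable $\|G\|_w^2$ has mean $1$ and variance $2v^2$, and $nv\ge2$. Hence $\E\|G\|_w^2\one\{\|G\|_w^2>nv\}\le4\Var(\|G\|_w^2)/(nv)\le8\tau$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:trunc}}]
We use \eqref{eq:psi} and the inequality $||a+b|^p-|a|^p|\lesssim|b||a|^{p-1}+|b|^p$ repeatedly.

(i) Let $S=\sum_ie_ix_i$, where we also allow $e_i\equiv1$, and define
\[
\mathcal N(z)=\sum_jw_j\big\{|z_j|(1+|S_j|)^{p-1}+|z_j|^p\big\}.
\]
For $\vartheta\in\{0,\theta\}$, H\"older's inequality on the coordinates with $|\theta_j|>1$ gives
\[
|F(S+\vartheta+z)-F(S+\vartheta)|\lesssim\mathcal N(z)+\mathcal N(z)^{1/p}\nu^{1-1/p}.
\]
For $p=1$ the last term can be omitted. Also $\mathcal N(z+\tilde z)\lesssim\mathcal N(z)+\mathcal N(\tilde z)$.

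With $\hat y_i=y_i-\bar y_i$, we have
\[
\sum_ie_iy_i=S+\sum_ie_i\hat y_i+\bar e\,n\E\bar y .
\]
To this vector, the original statistic adds $\theta$, the Rademacher bootstrap adds $\bar e\theta$, and the Gaussian bootstrap adds $-\bar e\sum_iy_i$. So it suffices to show $\mathcal N(z)=o_P(v+\nu)$ for four vectors $z$.

First let $z=\sum_ie_i\hat y_i$, which vanishes if $m=\infty$. Let $M_j=\#\{i:|y_{ij}|>1\}$, a binomial variable with mean at most one. Since $|\hat y_{ij}|\le|\hat y_{ij}|^p$,
\[
\mathcal N(z)\lesssim\sum_{i,j}w_j|\hat y_{ij}|^p(1+|e_i|)^p(1+|S_j|+M_j)^{p-1}.
\]
Given $(y_i,e_i)$, the last factor has expectation $\lesssim(1+|e_i|)^{p-1}$. Outside an event of probability at most $\tau^{m/2}$, we may insert $\one\{\|y_i\|_{p,w}\le1\}$ into each summand. Moreover,
\[
n\E\|\hat y\|_{p,w}^p\one\{\|y\|_{p,w}\le1\}\le\tau^{m/2}.
\]
For $p\le m$ this holds because $|\hat y_j|^p\le|y_j|^m$. For $p>m$ it holds because $\|y\|_{p,w}^p\le\|y\|_{p,w}^m$ on the indicated event. Thus $\mathcal N(z)=O_P(\tau)$.

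Second, $\E\mathcal N(\bar e\,n\E\bar y)\lesssim\tau$ by Lemma~\ref{lem:mom}. Third,
\[
\E\mathcal N(\bar e\theta)\lesssim n^{-1/2}\sum_jw_j(|\theta_j|+|\theta_j|^p)\lesssim n^{-1/2}(\sqrt\nu+\nu)=o(v+\nu),
\]
since $1/n\le\delta v$. Finally, the first two bounds show that $\|\sum_iy_i\|_{p,w}=O_P(1)$. By H\"older's inequality, $\mathcal N(\bar e\sum_iy_i)=O_P(n^{-1/2})$. This vector occurs only for $m\le4$, and then $n^{-1/2}\le\tau$.

(ii) The first bound follows from \eqref{eq:psi}. For $|\theta_j|>L$,
\[
\E\big||V_j+\theta_j|^p-|V_j|^p-\psi(\theta_j)\big|\lesssim|\theta_j|^{p-1}\lesssim\psi(\theta_j)/L .
\]
Summing with weights $w_j$ gives the second.
\end{proof}

\subsection{Proofs for Appendix A.2}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:key}}]
Constants may depend on $C_0$. Write $V=\sum_i\eta_i$. Replace the summands of $V_j$ one at a time by $N(0,1/n)$ variables, treating a missing summand as zero. A third-order Taylor expansion and Lemma~\ref{lem:mom}(a),(b) give $|\E U_j-\gamma(u_j)|\lesssim\sqrt{\tau_j}$. Hence
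\begin{equation}\label{eq:bias}
\|\E U\|_w^2\lesssim v .
\end{equation}
Let $V^{(i)}=V-\eta_i$, $\zeta_{ij}=(1+|V_j^{(i)}|)^p$ and
\[
\Delta_{ij}=u_j(V_j)-u_j(V_j^{(i)})=z_{ij}\eta_{ij}+r_{ij},\qquad z_{ij}=u_j'(V_j^{(i)}).
\]
Then $|z_{ij}|\lesssim\zeta_{ij}$ and $|r_{ij}|\lesssim\zeta_{ij}\eta_{ij}^2(1+|\eta_{ij}|)^p$. Put $Q_i=\E[\Delta_i\Delta_i^\top\mid V^{(i)}]$. We may take $a$ independent of all the $\eta_i$, and we write $\E_a$ for integration over $a$ alone. Cauchy--Schwarz and Lemma~\ref{lem:mom}(b) give
\begin{equation}\label{eq:Theta}
n\E_aQ_i[a]\lesssim\|\E aa^\top\|_w\,\Theta_i,\qquad\Theta_i=\Big(\sum_{j,k}w_jw_k(\rho^{\eta_i}_{jk}\zeta_{ij}\zeta_{ik})^2\Big)^{1/2}+\sum_jw_j\tau_j\zeta_{ij}^2 .
\end{equation}
By Minkowski's inequality, $\|\Theta_i\|_{L_k}\lesssim_kv$ for all finite $k$.

Let $\E_i$ denote expectation given $\eta_1,\dots,\eta_i$. For fixed $a$, the Doob martingale of $\ip aU$ has differences $d_i=(\E_i-\E_{i-1})\ip a{\Delta_i}$, and $\E_{i-1}d_i^2\le\E_{i-1}Q_i[a]$. So $\E\ip aU^2\le\E\ip a{\E U}^2+\sum_i\E Q_i[a]$. Part (i) now follows from \eqref{eq:bias} and \eqref{eq:Theta}.

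For (ii) we use the martingale inequality of \citet{Bu73}: for $q\ge2$,
\[
\E\Big|\sum_id_i\Big|^q\lesssim_q\E\Big(\sum_i\E_{i-1}d_i^2\Big)^{q/2}+\sum_i\E|d_i|^q .
\]
Together with Jensen's inequality, it yields
\begin{equation}\label{eq:BR}
\E|\ip aU|^q\lesssim\E|\ip a{\E U}|^q+\frac1n\sum_i\E(nQ_i[a])^{q/2}+\sum_i\E|\ip a{\Delta_i}|^q .
\end{equation}

Suppose $m<\infty$. By Lemma~\ref{lem:mom}(c), $\sum_i\E\|\Delta_i\|_w^m\le\sum_i\E\|\Delta_i\|_{m,w}^m\lesssim\tau^{m/2}$. For fixed $a$, \eqref{eq:Theta} reads $nQ_i[a]\lesssim\|a\|_w^2\Theta_i$. So all three terms in \eqref{eq:BR} are $\lesssim v^{m/2}\E\|a\|_w^m\lesssim(v\tau)^{m/2}/n$. Since $\delta^{m/2}\le\delta$, this proves (ii).

Suppose $m=\infty$, so that $q=4$. For every increment $a$, fixed vector $z$ and fixed $Q\succeq0$,
\begin{equation}\label{eq:dag}
\E\big(\|za\|_w^2\,Q[a]\big)\le3\tau\|z\|_w^2\,\E Q[a].
\end{equation}
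For non-Gaussian increments this holds because $a_j^2\le\tau$. For Gaussian ones, use Cauchy--Schwarz and the fact that the second moment of a nonnegative Gaussian quadratic form is at most three times its squared mean. In particular,
\begin{equation}\label{eq:ddag}
n\E\ip az^4\le\|z\|_w^2\,n\E\big(\|a\|_w^2\ip az^2\big)\le3\tau v\|z\|_w^4 .
\end{equation}
We bound $n$ times each term of \eqref{eq:BR}. The first is $\lesssim\tau v^3$ by \eqref{eq:bias} and \eqref{eq:ddag}. The second is also $\lesssim\tau v^3$, because \eqref{eq:Theta} and \eqref{eq:dag} give
\[
n\E_a(nQ_i[a])^2\lesssim n^2\Theta_i\E_a\big(\|a\|_w^2Q_i[a]\big)\lesssim\tau v\Theta_i^2 .
\]
For the third, start from $\ip a{z_i\eta_i}^4\le\|z_ia\|_w^2\|\eta_i\|_w^2\ip a{z_i\eta_i}^2$. Apply \eqref{eq:dag} to $\eta_i$ and then to $a$, to get
\[
n\sum_i\E\ip a{z_i\eta_i}^4\le\frac{9\tau^2}n\sum_i\E\Big[\|z_i\|_w^2\sum_{j,k}w_jw_k\rho_{jk}^2z_{ij}z_{ik}\Big]\lesssim\tau^2v^2 .
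\]
By \eqref{eq:ddag} and \eqref{eq:infty}, $n\sum_i\E\ip a{r_i}^4\lesssim\tau v\sum_i\E\|r_i\|_w^4\lesssim\tau^4v$. Altogether, $n\E\ip aU^4\lesssim\tau v^3=\delta v^4$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:inv}}]
We use Lindeberg's replacement method. Constants may depend on $B$ and $C_0$. Let $\mathbf x=(x,e^1x,\dots,e^Bx)$, and let $\mathbf g$ consist of $B+1$ independent copies of $g$. Let $\mathbf V=(V^0,\dots,V^B)$ be independent of both and equal to a sum of $n-1$ independent vectors, each distributed as $\mathbf x$ or as $\mathbf g$. It suffices to prove
\begin{equation}\label{eq:swap}
n\big|\E h(\Psi(\mathbf V+\mathbf x))-\E h(\Psi(\mathbf V+\mathbf g))\big|\lesssim\delta^{1/q}.
\end{equation}
Put $\theta^0=\theta$ and $\theta^b=0$ for $b\ge1$. For $k=1,2,3$, let
\[
U_j^{b,k}=u^{(k)}(V_j^b+\theta_j^b)-\gamma(u^{(k)}).
\]
The Gaussian mean of the $j$th function here is $O(|\theta_j|)$, so Lemma~\ref{lem:key} applies to each $U^{b,k}$. Since $u$ is even, $\gamma(u')=\gamma(u''')=0$. For $\boldsymbol\eta=(\eta^0,\dots,\eta^B)$, write
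\[
\Psi(\mathbf V+\boldsymbol\eta)=\Psi(\mathbf V)+D(\boldsymbol\eta)+R(\boldsymbol\eta),\qquad D_b(\boldsymbol\eta)=\frac{\ip{\eta^b}{U^{b,1}}-\ip{\eta^0}{U^{0,1}}}v .
\]
Below, $\boldsymbol\eta\in\{\mathbf x,\mathbf g\}$, $\E'$ is expectation given $\mathbf V$, and $|\cdot|$ is the Euclidean norm.

\emph{Step 1: the linear part.} Lemmas~\ref{lem:mom}(a) and~\ref{lem:key} give $n\E|D|^2\lesssim1$ and $n\E|D|^q\lesssim\delta$. The vector $\mathbf y=(y,e^1y,\dots,e^By)$ has the same covariance as $\mathbf g$. By Lemmas~\ref{lem:mom} and~\ref{lem:key}(i), $n\E|D(\mathbf y)-D(\mathbf x)|^2\lesssim\delta$. Hence $\E'D=0$ and
\[
n\E\big|\E'DD^\top(\mathbf x)-\E'DD^\top(\mathbf g)\big|\lesssim\sqrt\delta .
\]

\emph{Step 2: the conditional mean of $R$.} Expand each $F_u(V^b+\theta^b+\eta^b)$ to third order, apply $n\E'$, and measure the terms in $L_1$. By Lemma~\ref{lem:mom}(a), the second-order terms for $\mathbf x$ and $\mathbf g$ differ by $O(\tau)$. The third-order term is $\frac16\ip{n\E(\eta^b)^3}{U^{b,3}}$, which is $O(\sqrt{\tau v})$ by Lemmas~\ref{lem:mom}(b) and~\ref{lem:key}(i). The remainder is $O(\tau)$ by Lemma~\ref{lem:mom}(b). Therefore
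\[
n\E|\E'R(\mathbf x)-\E'R(\mathbf g)|\lesssim\sqrt\delta .
\]

\emph{Step 3: the size of $R$.} We claim that $R=R_1+R_2$ with
\begin{equation}\label{eq:split}
n\E|R_1|+n\E|R_2|^2\lesssim\delta .
\end{equation}
By Taylor's formula, $v$ times the $b$th entry of $R$ equals
\[
\tfrac12\ip{(\eta^b)^2}{U^{b,2}}-\tfrac12\ip{(\eta^0)^2}{U^{0,2}}+\tfrac12\gamma(u'')\big(\|\eta^b\|_w^2-\|\eta^0\|_w^2\big)+\mathcal E^b-\mathcal E^0,
\]
where $\mathcal E^b$ is the third-order remainder. The first two terms have second moment $\lesssim v\tau/n$ by Lemma~\ref{lem:key}(i), and we put them in $R_2$.

By Cauchy--Schwarz, $|\mathcal E^b|\lesssim\|\eta^b\|_wY$, where
\[
Y^2=\sum_jw_j(1+|V_j^b|)^{2p}(1+|\eta_j^b|)^{2p}(\eta_j^b)^4,\qquad n\E Y^2\lesssim\tau .
\]
On $\{\|\eta^b\|_w^2\le v\}$, the second moment of $\mathcal E^b$ is thus $\lesssim v\tau/n$, and we put this part in $R_2$. On the complement, its first absolute moment is $\lesssim\tau/n$ by Cauchy--Schwarz and Lemma~\ref{lem:mom}(d), and we put this part in $R_1$.

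It remains to treat $\|\eta^b\|_w^2-\|\eta^0\|_w^2$. For $\mathbf x$ with Rademacher multipliers, it vanishes identically. For $\mathbf g$, its second moment is $4v^2/n^2\le4v\tau/n$. For $\mathbf x$ with Gaussian multipliers, we have $m\le4$; we split each squared norm at the level $v$ and use Lemma~\ref{lem:mom}(d). This proves \eqref{eq:split}.

\emph{Step 4: conclusion.} Let $\Psi_0=\Psi(\mathbf V)$ and $\varrho(z)=h(\Psi_0+z)-h(\Psi_0)-\nabla h(\Psi_0)^\top z$. Then $|\nabla\varrho(z)|\lesssim1\wedge|z|$. For $0<\varepsilon\le1$,
\begin{align*}
|\varrho(D+R)-\varrho(D)|&\lesssim|R_1|+|R_2|(|D|+|R_2|),\\
|\varrho(D)-\tfrac12D^\top\nabla^2h(\Psi_0)D|&\lesssim|D|^2\wedge|D|^3\le\varepsilon|D|^2+\varepsilon^{2-q}|D|^q .
\end{align*}
By Steps 1--3, the left side of \eqref{eq:swap} is $\lesssim\sqrt\delta+\varepsilon+\varepsilon^{2-q}\delta$. Take $\varepsilon=\delta^{1/q}$.
\end{proof}

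\subsection{Proofs for Appendix A.3}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:freq}}]
All indices $j,k$ are restricted to $\{j:c_j\ne0\}$. For a generic summand $\eta$, put $\mathsf s_j=\sin t\eta_j$, $\mathsf c_j=\cos t\eta_j$, and
\[
a^{cc}_{jk}=\E\mathsf c_j\mathsf c_k,\quad a^{ss}_{jk}=\E\mathsf s_j\mathsf s_k,\quad a^{sc}_{jk}=\E\mathsf s_j\mathsf c_k,\quad a^{cs}_{jk}=\E\mathsf c_j\mathsf s_k .
\]
Let $M_{jk}$ be the sum of the absolute values of these four numbers. By Taylor's formula and Lemma~\ref{lem:mom}(a),(b), they equal $1-t^2/n$, $t^2\rho_{jk}/n$, $0$ and $0$, up to errors $O(\sqrt{c_*}\,t^2/n)$. Similarly, $\E\mathsf c_j=1-t^2/(2n)$ up to such an error. Also $t^2/n\le c_*$. For small $c_*$ we conclude that
\begin{equation}\label{eq:decay}
|\E\mathsf c_j|\vee\E\mathsf c_j^2\le e^{-t^2/(4n)},\qquad M_{jk}\le e^{-t^2/(4n)}\quad\text{if }|\rho_{jk}|\le1/2 .
\end{equation}

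(i) Expand $e^{\mathrm itV_j}=\prod_i(\mathsf c_{ij}+\mathrm i\,\mathsf s_{ij})$. This shows that $\cos tV_j-\Pi_j$ is a signed sum of the products $\prod_{i\in I}\mathsf s_{ij}\prod_{i\notin I}\mathsf c_{ij}$ over nonempty sets $I$ of even size. Likewise, $\sin tV_j$ is such a sum over sets of odd size. The product of the terms $(I,j)$ and $(J,k)$ has expectation
\[
(a^{ss}_{jk})^{|I\cap J|}(a^{sc}_{jk})^{|I\setminus J|}(a^{cs}_{jk})^{|J\setminus I|}(a^{cc}_{jk})^{n-|I\cup J|}.
\]
If $I$ and $J$ are nonempty and even, the first three exponents dominate one of $(2,0,0)$, $(1,1,1)$ and $(0,2,2)$. If both are odd, they dominate $(1,0,0)$ or $(0,1,1)$. Choose the positions of these required factors and sum freely over the other positions. With $\omega_{jk}=n|a^{ss}_{jk}|+n^2|a^{sc}_{jk}a^{cs}_{jk}|$, we obtain from \eqref{eq:decay} and $n\ge8$ that, for $|\rho_{jk}|\le1/2$,
\begin{equation}\label{eq:pairs}
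\begin{split}
|\E(\cos tV_j-\Pi_j)(\cos tV_k-\Pi_k)|&\le\omega_{jk}^2e^{-t^2/8},\\
|\E\sin tV_j\sin tV_k|&\le\omega_{jk}e^{-t^2/8}.
\end{split}
\end{equation}

We next show that $\|\omega\|_w\lesssim t^7v$. We have $na^{ss}\preceq2t^2\rho^\eta+2n\E(\mathsf s-t\eta)(\mathsf s-t\eta)^\top$ and $|\sin z-z|\le z^2$. Hence $\|na^{ss}\|_w\lesssim t^4v$. Write $na^{sc}_{jk}=b_j-H_{jk}$, where $b_j=n\E\mathsf s_j$ and $H_{jk}=n\E\mathsf s_j(1-\mathsf c_k)$. Then $|b_j|\lesssim t^3\sqrt{\tau_j}$. By duality and Cauchy--Schwarz,
\[
\sum_jw_jH_{jk}^2\le\|na^{ss}\|_w\,n\E(1-\mathsf c_k)^2\lesssim t^8v\tau_k ,
\]
so $\|H\|_w\lesssim t^4v$. Since $|b_j|$ and $n|a^{cs}_{jk}|$ are $O(t^3)$,
\[
n^2|a^{sc}_{jk}a^{cs}_{jk}|\lesssim|b_jb_k|+t^3(|H_{jk}|+|H_{kj}|).
\]
The bound on $\|\omega\|_w$ follows.

Now decompose
\[
\cos t(V_j+\theta_j)-\Pi_j=\cos(t\theta_j)(\cos tV_j-\Pi_j)-\sin(t\theta_j)\sin tV_j-(1-\cos t\theta_j)\Pi_j,
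\]
and sum each part with weights $w_jc_j$. The pairs with $|\rho_{jk}|>1/2$ have total weight $\sum w_jw_k\le4v^2$. By \eqref{eq:pairs}, the first sum has second moment $\lesssim v^2+e^{-t^2/8}\|\omega\|_w^2\lesssim v^2$. The second has second moment
\[
\lesssim v^2+t^2e^{-t^2/8}\|\omega\|_w\|\theta\|_w^2\lesssim v^2+v\|\theta\|_w^2 .
\]
Since $\E\Pi_j^2\le e^{-t^2/4}$, the third has $L_1$-norm $\lesssim\|\theta\|_w^2$. This proves (i).

(ii) Let $\Pi=\sum_jw_jc_j\Pi_j$. Its Doob martingale has differences $(\E_i-\E_{i-1})\Delta_i$, where
\[
\Delta_i=\sum_jw_jc_j(\mathsf c_{ij}-1)\prod_{l\ne i}\mathsf c_{lj}.
\]
By Minkowski's inequality and \eqref{eq:decay}, $\E[\Delta_i^2\mid\eta_i]^{1/2}\le t^2e^{-t^2/16}\|\eta_i\|_w^2\lesssim\|\eta_i\|_w^2$. Split $\Delta_i$ according to whether $\|\eta_i\|_w^2\le v$. Bound the first resulting martingale in $L_2$ and the second in $L_1$. Lemma~\ref{lem:mom}(d) gives $\E|\Pi-\E\Pi|\lesssim\sqrt{\tau v}+\tau\lesssim v$. Finally, \eqref{eq:decay} and Lemma~\ref{lem:mom}(a),(b) give
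\[
|\E\Pi_j-e^{-t^2/2}|\le ne^{-t^2/8}\big|\E\mathsf c_j-e^{-t^2/(2n)}\big|\lesssim t^4e^{-t^2/8}\tau_j\lesssim\tau_j .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:smooth}}]
Fix a smooth even $\chi:\R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Let $f(s)=|s|^p\chi(s)$. As $p\ge1$, the distributional derivative $f''$ is a finite signed measure. So $f(s)=\int_0^\infty\hat f(t)\cos(ts)\,dt$ with $|\hat f(t)|\lesssim(1+t^2)^{-1}$. Define
\[
f_\Lambda(s)=\int_0^\infty\hat f(t)\{1-\chi(t/\Lambda)\}\cos(ts)\,dt,\qquad u_\Lambda(s)=|s|^p-f_\Lambda(s).
\]
Then $u_\Lambda$ has the stated properties.

Let $\kappa$ be the even Schwartz function with Fourier transform $\chi$, so that $\int\kappa=1$. The function $k(s)=-\int_{|s|}^\infty(z-|s|)\kappa(z)\,dz$ decreases rapidly, and $k''$ is the point mass at zero minus $\kappa$. Therefore
\[
f_\Lambda(s)=\Lambda^{-1}\int k(\Lambda(s-z))\,f''(dz).
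\]
Let $V$ be a sum of $n$ i.i.d.\ increments. By the Berry--Esseen theorem, $V_j$ falls in any interval of length $1/\Lambda$ with probability $\lesssim1/\Lambda+\sqrt{\tau_j}$. (This is trivial if $\tau_j>1/4$, and otherwise $\Var V_j\ge1/2$.) Hence
\[
\E|f_\Lambda(V_j+\theta_j)|\lesssim\Lambda^{-1}\big(\Lambda^{-1}+\sqrt{\tau_j}\big).
\]
Apply this with $\Lambda$ replaced by $t_j=\Lambda\vee\sqrt{c_*/\tau_j}$ to get $\sum_jw_j\E|f_{t_j}(V_j+\theta_j)|\lesssim\tau$.

The remaining frequencies form
\[
f_\Lambda(s)-f_{t_j}(s)=\int_{\Lambda/2}^\infty\hat f(t)c_j(t)\cos(ts)\,dt,\qquad c_j(t)=\chi(t/t_j)-\chi(t/\Lambda).
\]
Here $|c_j(t)|\le1$, and $c_j(t)=0$ unless $t^2\tau_j\le c_*$. Integrating Lemma~\ref{lem:freq}(i) gives
\begin{equation}\label{eq:center}
\E\Big|F_{f_\Lambda}(V+\theta)-\int_{\Lambda/2}^\infty\hat f(t)\sum_jw_jc_j(t)\Pi_j(t)\,dt\Big|\lesssim\tau+\frac{v+\|\theta\|_w^2}\Lambda .
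\end{equation}
Use \eqref{eq:center} for $S^0$ with shift $\theta$ and for $S^b$ with shift zero. With Rademacher multipliers, the two centerings coincide because the cosine is even. With Gaussian multipliers we have $m\le4$, and Lemma~\ref{lem:freq}(ii) lets us replace $\Pi_j(t)$ by $e^{-t^2/2}$ in both. This proves the first claim.

For the second claim, regard $G^0$ and $G^b$ as sums of $n'$ Gaussian increments in the model with Gaussian data and $m=4$. The value of $\tau$ in that model tends to zero as $n'\to\infty$. Apply \eqref{eq:center} with the deterministic centering, and let $n'\to\infty$.
\end{proof}

\subsection{Proof for Appendix A.4}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:anti}}]
Let $a_k$, for even $k\ge2$, be the coefficients of $|s|^p-\gamma_p$ in the orthonormal Hermite basis. Then
\[
\Var F(G)=\sum_ka_k^2\sum_{j,l}w_jw_l\rho_{jl}^k\le v^2\sum_ka_k^2\lesssim v^2 .
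\]
Suppose the second claim fails. By tightness, there is a sequence of models along which $(F(G)-\gamma_p)/v$ converges in law to a variable $\zeta$ that has an atom. All limits below are along this sequence.

The function $F$ is convex and Gaussian measures are log-concave \citep{Pr73}. So the distribution function of $F(G)$ is log-concave, and hence so is that of $\zeta$. The atom must therefore lie at the left endpoint $\ell$ of the support of $\zeta$, as in the classical theorem of \citet{Ts75}. In particular, $\ell$ is finite. We shall show that $\PP(\zeta=\ell)=0$.

\emph{Step 1: shrinking the covariance.} Write $G=\sum_i\sqrt{\lambda_i}N_i\phi_i$, with $\phi_i$ orthonormal for $\ip\cdot\cdot$ and $N_i$ independent standard normal. Then $\sum_i\lambda_i^2=v^2$. Let $\widetilde G=\sum_i\sqrt{(1-s_i)\lambda_i}N_i\phi_i$, where the $s_i\ge0$ stay bounded away from one and $\sum_is_i^2$ stays bounded. The density of $\widetilde G$ relative to $G$ has third moment
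\[
\prod_i(1-s_i)^{-1}(1+2s_i)^{-1/2}=O(1).
\]
The variable $(\ell-(F(G)-\gamma_p)/v)_+$ is bounded in $L_2$ and tends to zero in probability, so it tends to zero in $L_{3/2}$. H\"older's inequality gives
\begin{equation}\label{eq:shrink}
\liminf\ \frac{\E F(\widetilde G)-\gamma_p}v\ge\ell .
\end{equation}

\emph{Step 2: small eigenvalues are negligible.} Fix a large $M$. Split $G=G'+G''$, where $G'$ contains the terms with $\lambda_i>v/M$; there are at most $M^2$ of them. Let $\rho'$ and $\rho''$ be the two covariance matrices. Take $s_i=\frac12(1\wedge M\lambda_i/v)$. Since $1-z^p\ge(1-z^2)/2$ on $[0,1]$,
\[
\gamma_p-\E F(\widetilde G)\ge\frac{\gamma_p}2\sum_is_i\lambda_i\ge\frac{\gamma_pM}{4v}\|\rho''\|_w^2 .
\]
By \eqref{eq:shrink}, $\limsup\|\rho''\|_w^2/v^2\le4|\ell|/(\gamma_pM)$. Let $\Phi(z)=\E F(z+G'')$. The Hermite expansion gives
\[
\E\{F(G)-\Phi(G')\}^2=\sum_ka_k^2\sum_{j,l}w_jw_l\{\rho_{jl}^k-(\rho'_{jl})^k\}\le\sum_ka_k^2\min\{v^2,\,2kv\|\rho''\|_w\}.
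\]
By dominated convergence, $\epsilon_M:=\limsup v^{-2}\E\{F(G)-\Phi(G')\}^2$ tends to zero as $M\to\infty$.

Put $b_j^2=\Var G_j'$. The sum $\sum_jw_jb_j^2$ is the sum of the eigenvalues exceeding $v/M$. So for large $M$, eventually,
\begin{equation}\label{eq:trace}
v/2\le\|\rho'\|_w\le\sum_jw_jb_j^2\le Mv .
\end{equation}

\emph{Step 3: a lower bound for $\Phi(0)$.} Take $s_i=1-\varepsilon$ for $\lambda_i>v/M$, and $s_i=0$ otherwise. Then
\[
\E F(\widetilde G)-\Phi(0)=\gamma_p\sum_jw_j\big\{(1-b_j^2+\varepsilon b_j^2)^{p/2}-(1-b_j^2)^{p/2}\big\}\le p\gamma_p\sqrt\varepsilon\sum_jw_jb_j^2 .
\]
Use \eqref{eq:shrink} and \eqref{eq:trace}, and let $\varepsilon\downarrow0$. This gives $\liminf(\Phi(0)-\gamma_p)/v\ge\ell$.

\emph{Step 4: $\Phi(G')$ is rarely close to $\Phi(0)$.} We have $\Phi(G')-\Phi(0)=\sum_jw_j\Gamma(b_j,G_j')$, where
\[
\Gamma(b,z)=\E\big|z+\sqrt{1-b^2}N\big|^p-\E\big|\sqrt{1-b^2}N\big|^p
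\]
is nonnegative and nondecreasing in $|z|$. Fix $\varepsilon\in(0,1)$. The function $b\mapsto\Gamma(b,\varepsilon b)/b^2$ is continuous and positive on $(0,1]$, and tends to $\varepsilon^2p\gamma_p/2$ at zero. So it is bounded below by some $c_\varepsilon>0$. Therefore
\[
\Phi(G')-\Phi(0)\ge c_\varepsilon\sum_jw_jb_j^2\one\{|G_j'|\ge\varepsilon b_j\}.
\]
Each indicator vanishes with probability at most $\varepsilon$. By Markov's inequality and \eqref{eq:trace}, the right side is at least $c_\varepsilon v/4$ with probability at least $1-2\varepsilon$. Steps 2 and 3 and the portmanteau theorem now give
\[
\PP(\zeta=\ell)\le\PP(\zeta<\ell+c_\varepsilon/8)\le2\varepsilon+256\,\epsilon_M/c_\varepsilon^2 .
\]
Let $M\to\infty$ and then $\varepsilon\downarrow0$. This contradicts the existence of the atom.
\end{proof}

\end{document}
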